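# Optimal Algorithms for Non-Parametric Bandits with Post-Action Covariates: Existence and Non-Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization with $K$ arms and i.i.d. rewards in $[0,1]$, when each pull also reveals a covariate in a standard Borel space. No smoothness is assumed. If the covariate is *exogenous* (its unknown law is the same for all arms), we identify the optimal constant in front of $\log T$. One portfolio-based algorithm, which stores no observations, attains it on every instance. When the covariate determines the reward, this constant is at most $K-1$, whatever the gaps.

If the covariate is a *mediator* (the reward depends on the arm only through it) with values in an uncountable space, the answer changes. We identify the optimal constant when the covariate laws of sub-optimal arms are absolutely continuous with respect to those of optimal arms, and attain it for any modulus of absolute continuity fixed in advance. However, no algorithm with sub-polynomial regret on the whole mediator model is optimal on all these instances. Each one is beaten on some of them by arbitrarily large factors.

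## 1 Introduction

A learner repeatedly chooses one of $K\ge2$ arms. Pulling arm $k$ produces an independent draw $Z=(W,X)$ from an unknown law $P_k$. Here $X\in[0,1]$ is the reward, and $W$ is a covariate in a standard Borel space $\mathcal W$, seen only after the decision. We write $\mathbb E_k$ for expectation under $P_k$, and $\rho_k$, $F_k$ for the laws of $W$ and $X$. Let $\mu_k=\mathbb E_kX$, $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. If $N_k(T)$ counts the pulls of arm $k$ up to time $T$, the regret is

$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)].$$

An algorithm is *uniformly efficient* on a model if $\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance of the model. Without covariates, such an algorithm pulls a sub-optimal arm at least $(1-o(1))\log T/\mathcal K_{\inf}(F_k,\mu^\star)$ times in expectation [Lai and Robbins, 1985, Burnetas and Katehakis, 1996], where

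$$\mathcal K_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,G):\ G\text{ a law on }[0,1],\ \mathbb E_GX>\mu\}.$$

Baudry et al. [2023] motivate the pursuit of this constant with a crop-management problem, where it is about ten times better than its usual approximations. Yet a farmer observes more than the yield. The weather is known by harvest time and does not depend on the planting date. Other measurements, such as the state of the crop, may carry the whole effect of the decision. We ask how much lower the regret can be in these two situations.

- **Exogenous model.** We have $\rho_1=\dots=\rho_K$. This common law and the conditional laws of the rewards are arbitrary and unknown.
- **Mediator model.** We have $P_k(dw,dx)=\rho_k(dw)\Gamma(dx|w)$ for a common kernel $\Gamma$, with mean $r(w)$. The kernel and the laws $\rho_k$ are arbitrary and unknown.

The relevant divergences turn out to be

$$\mathcal K^{\rm exo}_k=\inf\{\mathrm{KL}(P_k,Q):\ Q\text{ has }W\text{-marginal }\rho_k,\ \mathbb E_QX>\mu^\star\},\tag{1}$$

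$$\mathcal K^{\rm med}_k=\mathcal K_{\inf}\big(\text{law of }r(W)\text{ under }\rho_k,\ \mu^\star\big),\tag{2}$$

with $\inf\emptyset=\infty$. Roughly, an exogenous covariate removes the variance that it explains, and a mediator removes the rest (Table 1).

**Optimal algorithms for non-parametric models** For bounded rewards alone, the lower bound is matched by the MED family [Honda and Takemura, 2010, 2015] and by NPTS [Riou and Honda, 2020], among others. Baudry et al. [2023] replace the computation of $\mathcal K_{\inf}$ by a two-asset online portfolio, updated in duels against a leader. Their optimality proof assumes a lower bound on the portfolio regret and a known bound on $\mu^\star$. Their construction is our starting point.

Ramdas [2026] characterizes, through asymptotic e-processes, the *product* models on which one algorithm is optimal everywhere. He also constructs a reward class on which none is. Our models couple the arms, so they fall outside this characterization. Algorithms matching the bound of Graves and Lai [1997] in general coupled models require finitely supported observations [Van Parys and Golrezaei, 2024], or covering and likelihood-regularity conditions [Dong and Ma, 2023, Wagenmaker and Foster, 2023]. These requirements fail here.

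**Covariates** Verma and Hanawal [2021] reduce regret using control variates with known means, under a Gaussian assumption. Mediators are central to causal bandits [Lattimore et al., 2016]. For finite $\mathcal W$, Bilodeau et al. [2022] show that one cannot adapt at the minimax rate to *whether* the covariate is a mediator. Our impossibility result holds even when it is known to be one. For best arm identification, Shahverdikondori et al. [2025] treat finite post-action contexts with Gaussian rewards, and Cho and Kallus [2026] use covariates under asymptotic error control. To our knowledge, the exact regret constant was unknown in both of our models.

| Model | Divergence | Regret per $\log T$ due to arm $k$, within $\pm2$ | One optimal algorithm? |
|---|---|---|---|
| No covariate | $\mathcal K_{\inf}(F_k,\mu^\star)$ | $2\,\mathrm{Var}_k(X)/\Delta_k$ | Yes (known) |
| Exogenous | $\mathcal K_k^{\rm exo}$ | $2\,\mathbb E_k\mathrm{Var}_k(X\vert W)/\Delta_k$ | Yes (Theorem 1) |
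| Mediator, $\mathcal W$ uncountable, $\rho_k\ll\rho_j$ for all optimal $j$ | $\mathcal K_k^{\rm med}$ | $2\,\mathrm{Var}_k(r(W))/\Delta_k$ | For a fixed modulus (Theorem 2), but not for all (Theorem 3) |

Table 1: Optimal constants. The third column follows from Proposition 1.

**Outline and contributions** Section 2 shows that $\mathcal K^{\rm exo}_k$ is the best growth rate of a portfolio that may hedge with bets on the covariate, and presents our algorithms. Section 3 states their guarantees and the impossibility theorem. Complete proofs are in the appendices.

## 2 Hedged MED algorithms

Fix nested partitions $\mathcal P_0=\{\mathcal W\},\mathcal P_1,\dots$ that generate the $\sigma$-field of $\mathcal W$, with $|\mathcal P_D|\le2^D$. They exist in every standard Borel space. In the analysis, arm 1 is optimal, $\Delta$ is the smallest positive gap, and $C$ denotes universal constants.

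### 2.1 Exogenous covariates: HMED

**Formulation** Let $\mathcal G$ be the set of functions $g(w,x)=f(w)+\lambda(1-x)$, where $\lambda\ge0$ and $f$ is measurable and bounded with $\inf f>0$. For a given arm $k$, the *price* of $g$ is $p(g)=\mathbb E_kf(W)+\lambda(1-\mu^\star)$. In the exogenous model, $p(g)=\mathbb E_1g$.

**Proposition 1 (Duality).** *For every sub-optimal arm $k$,*

$$\mathcal K^{\rm exo}_k=\sup_{g\in\mathcal G}\ \{\mathbb E_k\log g-\log p(g)\}.\tag{3}$$

*The supremum is unchanged if $f$ must be constant on the cells of some $\mathcal P_D$. Moreover, with $\sigma_k^2=\mathbb E_k\mathrm{Var}_k(X|W)$,*

$$\left|\frac{\Delta_k}{\mathcal K_k^{\rm exo}}-\frac{2\sigma_k^2}{\Delta_k}\right|\le2,\qquad\text{and}\qquad\frac{\Delta_k}{\mathcal K_k^{\rm exo}}\le1\ \text{ if }\sigma_k=0.\tag{4}$$

For a constant covariate, (3) is the dual formula of Honda and Takemura [2010].

The classical algorithms plug the empirical distribution into the divergence. That estimate is inconsistent here. If the observed covariates are distinct, the empirical reward is a function of the covariate, so by (4) the estimate is at least the empirical gap. This happens even for a fair coin independent of $W$, whose true divergence is about $2\Delta_k^2$. An online portfolio cannot overfit in this way, because it bets before it sees the outcome.

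**Assets and prices** Let $\mathcal A_D$ consist of the function $1-x$ and the indicators of the cells of $\mathcal P_0,\dots,\mathcal P_D$. We call these functions *assets*, and the constant 1 *cash*. There are at most $2^{D+1}$ of them. Their prices are unknown, so we obtain them from $m$ fresh draws $Z'_1,\dots,Z'_m$ of a leading arm. A challenger that draws $Z$ receives the payoffs

$$y_a=\frac{a(Z)}{\hat p_a},\qquad \hat p_a=\frac{1+\sum_{i\le m}a(Z_i')}{m+1}.\tag{5}$$

The added 1 resembles the fictitious observation of NPTS. It ensures that an optimal challenger has $\mathbb Ey_a\le1$ against any leader, for every $m$ (Lemma 1).

**Portfolio algorithm** Each arm divides its duels as a challenger into stages $D=0,1,\dots$ of length $4^{D+1}$. In stage $D$ it runs a fresh copy of Soft-Bayes [Orseau et al., 2017] on $\mathcal A_D$. Set $b(t)=\log(t\log^2(et))$.

---
**Algorithm 1** Hedged MED (`HMED`)

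Pull each arm once and set $L_k=m_k=0$ for all $k$. Then repeat the following *round*, where $t$ is the number of pulls made so far.

1. Let $\mathcal S=\{k:L_k<b(t)\}$. The leader $\ell$ is an arm of $\mathcal S$ with the largest empirical mean reward.
2. Increase $m_\ell$ by one. Pull $\ell$ exactly $m=m_\ell$ times, and compute the prices (5) that the challengers need.
3. For each challenger $k\in\mathcal S\setminus\{\ell\}$, play a *duel*: get a portfolio $q$ from its Soft-Bayes copy, pull $k$ once, add $\log\langle q,y\rangle$ to $L_k$, and give $y$ to that copy.

---

The set $\mathcal S$ is never empty, since it contains the previous leader. Setting arms aside at the threshold $b(t)$, on evidence built from fresh samples of a comparison arm, is also the scheme of Ramdas [2026].

No observation is stored, and the $n$-th duel of an arm takes $O(\sqrt n)$ time and memory. We write `HMED`$_0$ for the variant that uses $\mathcal A_0$ in every stage. It ignores the covariate and keeps $O(1)$ numbers per arm.

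### 2.2 Mediators: MMED

With a mediator, we would like to learn $r$ from the most pulled arm and replace the challenger's rewards by $r(W)$. This is unsafe if the challenger visits points that the other arm never visits, so we add a check of overlap.

A *modulus* is a non-decreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(x)\to0$ as $x\to0$. Arm $k$ has *$\omega$-overlap* if $\rho_k(A)\le\omega(\rho_j(A))$ for every measurable $A$ and every optimal arm $j$. Such a modulus exists exactly when $\rho_k\ll\rho_j$ for all optimal $j$.

At time $t$, let $s=\lfloor\log_2t\rfloor$ and $\theta_s=s^{-1/4}$. Use the partition $\mathcal P_{D_s}$, where $D_s$ is the largest $D$ with $2^D\le\log_2(s+1)$. There are at most $s+1$ unions of its cells.

Let $j$ be the most pulled arm, with ties broken by index. From its first $\lceil2^s/K\rceil$ observations, compute:

- the empirical covariate law $\hat\rho_j$;
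- the average $\hat v(w)$ of $1-X$ in the cell of $w$ (zero for an empty cell);
- the number $\hat u$, equal to $\theta_s$ plus the overall average of $1-X$.

Let $W_{k,i}$ be the $i$-th covariate of arm $k$, and $\hat\rho_{k,n}$ the empirical law of the first $n$. An arm $k\ne j$ is *dismissed* in the current round if, for some $1\le n\le\min(N_k(t),s^2)$ and some $\lambda\in\{1/s,\dots,(s-1)/s\}$,

$$\hat\rho_{k,n}(A)\le\omega(\hat\rho_j(A)+\theta_s)+\theta_s\quad\text{for every union of cells }A,\tag{6}$$

$$\sum_{i\le n}\log\big(1-\lambda+\lambda\,\hat v(W_{k,i})/\hat u\big)\ge s\log2+5\log s.\tag{7}$$

The algorithm `MMED`$(\omega)$ is `HMED`$_0$ with the dismissed arms removed from $\mathcal S$. If nothing remains, it sets $\mathcal S=\{j\}$. We make no claim about its computational cost.

## 3 Theoretical guarantees

We begin with the exogenous model, where one algorithm is optimal everywhere.

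**Theorem 1 (Exogenous covariates).** *Let $k$ be a sub-optimal arm of any exogenous instance.*

*(a) Every algorithm that is uniformly efficient on the exogenous model satisfies $\liminf_T\mathbb E[N_k(T)]/\log T\ge1/\mathcal K_k^{\rm exo}$.*

*(b) Take any $D$, any $g$ in the convex hull of $\mathcal A_D$ and any $\eta\in(0,1/4]$ such that $\kappa:=\mathbb E_k\log g-\log(\mathbb E_1g+2\eta)-4\eta>0$. For all $T$, `HMED` satisfies*

$$\mathbb E[N_k(T)]\le\frac{b(T)+C\log(1/\eta)\,\big(4^D+K\Delta^{-2}+K\eta^{-4}\big)}{\kappa}+\frac{CK^2}{\Delta^4}.\tag{8}$$

*(c) Consequently, `HMED` satisfies $\lim_T\mathbb E[N_k(T)]/\log T=1/\mathcal K_k^{\rm exo}$.*

By (4), if each arm's reward is a measurable function of the covariate, however irregular, then $\limsup_T\mathcal R_T/\log T\le K-1$. Without the covariate, the constant on such an instance can be of order $K/\Delta$. We do not claim that the limit is uniform, since the depth $D$ needed in (8) depends on the instance.

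The proof also gives (8) with $D=0$ for `HMED`$_0$ on any instance. It therefore attains $\mathcal K_{\inf}$ without the two additional hypotheses of Baudry et al. [2023].

*Proof sketch.* The wealth $e^{L_1}$ is a supermartingale, so arm 1 is rarely set aside and sub-optimal arms lead only briefly. Against an optimal leader, the prices converge to the true ones. The portfolio of arm $k$ then grows nearly as fast as any fixed $g$, and Proposition 1 identifies the best rate. □

For mediators, each instance with overlap has an algorithm that is optimal on it.

**Theorem 2 (Mediators, fixed modulus).** *Let $\mathcal W$ be uncountable, and let $k$ be a sub-optimal arm of any mediator instance.*

*(a) Every algorithm that is uniformly efficient on the mediator model satisfies $\liminf_T\mathbb E[N_k(T)]/\log T\ge1/\mathcal K_k^{\rm med}$.*

*(b) For every modulus $\omega$, `MMED`$(\omega)$ satisfies $\limsup_T\mathbb E[N_k(T)]/\log T\le1/\mathcal K_{\inf}(F_k,\mu^\star)$. In particular, it is uniformly efficient on the whole mediator model.*

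*(c) If arm $k$ has $\omega$-overlap, `MMED`$(\omega)$ satisfies $\lim_T\mathbb E[N_k(T)]/\log T=1/\mathcal K_k^{\rm med}$.*

*Proof sketch.* The risk is that a sub-optimal arm $j$ dismisses arm 1. The regression learned from $j$ is eventually accurate outside a set of vanishing $\rho_j$-mass. By (6), only a vanishing fraction of the samples used in (7) can fall in that set. The gap between the two arms absorbs their contribution. □

One might hope to remove $\omega$ by relaxing it slowly with time. Neither this nor any other method works.

**Theorem 3 (No optimal algorithm for mediators).** *Let $\mathcal W$ be uncountable and $K=2$. Take any algorithm that is uniformly efficient on the mediator model, any $\Delta\in(0,1/2)$ and any $\varepsilon\in(0,1)$. There is a mediator instance with means $1/2+\Delta$ and $1/2$, and with $d\rho_2/d\rho_1$ bounded, such that*

$$\liminf_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\log T}\ge\frac{1-\varepsilon}{\mathcal K_{\inf}(F_2,\mu^\star)},$$

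*while $\mathcal K_{\inf}(F_2,\mu^\star)=-\frac12\log(1-4\Delta^2)$ and $\mathcal K_2^{\rm med}=-\log(1-2\Delta)$.*

On this instance the algorithm gains almost nothing from the mediator, and its regret constant is at least of order $1/\Delta$. By Theorem 2, another uniformly efficient algorithm has constant at most $1/2$ on the same instance.

*Proof sketch.* Suppose that the algorithm profits from the mediator whenever the density ratio is bounded. Wait until it does, then randomly halve the support of $\rho_2$ at a scale too fine to have been noticed, and repeat. The limit law is singular with respect to $\rho_1$, so the mediator cannot help. The algorithm still explores too little along a sequence of horizons, which contradicts uniform efficiency. □

Random singular measures are a classical tool for impossibility results in estimation [Devroye and Györfi, 1990]. Theorem 3 relies on the algorithm having to remain efficient on singular instances. It makes no claim about models that exclude them.

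## 4 Conclusion

Exogenous covariates can be used at the optimal rate with no model of their effect, by adding assets to an online portfolio. Mediators in an uncountable space have an optimal rate on each instance with overlap, but no uniformly efficient algorithm reaches all these rates.

The optimal constant for mediator instances without overlap remains open. So do the cases of serially dependent covariates and of causal graphs that contain both kinds of variables.

## A Toolbox

Each arm's observations are read in order from its own i.i.d. sequence, and these sequences are independent. We write $u^\star=1-\mu^\star$ and use three known results.

**(F1) Change of measure** [Burnetas and Katehakis, 1996, Garivier et al., 2019]. Suppose that replacing the law $P_k$ of a sub-optimal arm by $Q$, with the other arms unchanged, gives an instance of the model in which $k$ is the only optimal arm. Then every uniformly efficient algorithm satisfies $\liminf_T\mathbb E[N_k(T)]/\log T\ge1/\mathrm{KL}(P_k,Q)$. The proof uses only the chain rule and data processing, so it applies to observations $(W,X)$.

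**(F2) Soft-Bayes** [Orseau et al., 2017]. With $N\ge2$ assets and horizon $n\ge N$, start from the uniform portfolio and update
$$q_a\leftarrow q_a\big(1-\alpha+\alpha y_a/\langle q,y\rangle\big),\qquad \frac{\alpha}{1-\alpha}=\sqrt{\frac{\log N}{nN}}.$$
For all non-negative, non-zero payoff vectors, the log-wealth is at least that of any fixed portfolio minus $C\sqrt{nN\log N}$. The same holds for every prefix, by padding with all-ones vectors.

**(F3) Ville's inequality.** A non-negative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. Combined with Hoeffding's lemma, it shows that the running means of i.i.d. variables in $[0,1]$ satisfy $\mathbb P(\exists n'\ge n:|\hat\mu_{n'}-\mu|\ge x)\le2e^{-2nx^2}$.

## B Proof of Proposition 1

Write $U=1-X$, and let $G(g)$ be the objective in (3).

**Weak duality** If $Q$ is feasible in (1), then $\mathbb E_Qg\le p(g)$. The Donsker–Varadhan inequality gives
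$$\mathrm{KL}(P_k,Q)\ge\mathbb E_k\log g-\log\mathbb E_Qg\ge G(g).$$
If $u^\star=0$, then $G(\eta+U)=\mathbb E_k\log(1+U/\eta)\to\infty$ as $\eta\to0$, so both sides of (3) are infinite.

**Strong duality** Let $u^\star>0$. For $z>0$ set
$$H_w(z)=1/\mathbb E_k[(z+U)^{-1}\mid W=w],$$
and extend it continuously to $z=0$. We have $H_w(z)\ge z$, and $H_w'\ge1$ by Jensen's inequality. Hence, for $c>0$, the function
$$f_c(w)=\min\{z\ge0:H_w(z)\ge c\}$$
is measurable, lies in $[0,c]$, and is 1-Lipschitz in $c$.

Define $Q_c$ with marginal $\rho_k$ as follows. Given $W=w$, multiply the conditional law of $X$ by $c/(f_c(w)+U)$, and put any missing mass at $X=1$. Mass is missing only if $f_c(w)=0$, and in that case $U>0$ almost surely given $w$. Therefore $\mathbb E_{Q_c}[f_c(W)+U\mid W]=c$, and

$$\mathrm{KL}(P_k,Q_c)=\mathbb E_k\log\frac{f_c(W)+U}{c},\qquad\mathbb E_{Q_c}U=c-\mathbb E_kf_c(W).$$

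The logarithm is integrable because $\mathbb E_k[c/(f_c+U)]\le1$.

The map $c\mapsto\mathbb E_{Q_c}U$ is continuous and lies between $\frac c{c+1}\mathbb E_kU$ and $c$. Since $0<u^\star<\mathbb E_kU$, it equals $u^\star$ for some $c$. For this $c$, the function $f_c+U$ has price $c$, so
$$G(f_c+\eta+U)\ge\mathrm{KL}(P_k,Q_c)-\log(1+\eta/c).$$
The law $(1-\eta)Q_c+\eta\,\rho_k\otimes\delta_1$ is feasible in (1), with divergence at most $\mathrm{KL}(P_k,Q_c)-\log(1-\eta)$. Letting $\eta\to0$ proves (3), and shows that $\mathcal K_k^{\rm exo}=\mathrm{KL}(P_k,Q_c)$.

**Cell functions** For $g\in\mathcal G$, the functions $\mathbb E_{\rho_k}[f\mid\mathcal P_D]$ converge to $f$ in $L^1(\rho_k)$. They have the same mean as $f$ and can be taken at least $\inf f$. The logarithm is Lipschitz on $[\inf f,\infty)$, so the values of $G$ converge.

**Proof of (4)** We use $\log(1+y)\ge y-\frac{y^2}{2(1-\lambda)}$, valid for $|y|\le\lambda<1$. Let $r_k(w)=\mathbb E_k[X\mid W=w]$.

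For $\lambda\in[0,1)$, the function $g=1+\lambda(r_k(w)-x)$ belongs to $\mathcal G$ and has price $1-\lambda\Delta_k$. Thus
$$\mathcal K_k^{\rm exo}\ge\lambda\Delta_k-\frac{\lambda^2\sigma_k^2}{2(1-\lambda)}.$$
If $\sigma_k=0$, letting $\lambda\to1$ gives $\mathcal K_k^{\rm exo}\ge\Delta_k$. Otherwise, $\lambda=\Delta_k/(\sigma_k^2+\Delta_k)$ gives $\mathcal K_k^{\rm exo}\ge\Delta_k^2/(2\sigma_k^2+2\Delta_k)$.

The other direction of (4) is trivial unless $\sigma_k^2>\Delta_k$, which forces $\mu^\star<1$. In that case let
$$dQ/dP_k=1+\Delta_k(x-r_k(w))/\sigma_k^2.$$
This law has marginal $\rho_k$ and mean $\mu^\star$, and $\mathrm{KL}(P_k,Q)\le\Delta_k^2/(2\sigma_k^2-2\Delta_k)$. Mixing it with a vanishing amount of $\rho_k\otimes\delta_1$ concludes. □

## C Proof of Theorem 1

Part (a) is (F1) applied to each law $Q$ feasible in (1). Part (b) rests on three lemmas.

**Lemma 1 (Fair prices).** *For every optimal arm $j$, the process $e^{L_j}$ is a supermartingale over rounds.*

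*Proof.* Condition on the past at the start of a round in which $j$ challenges $\ell$. Every asset satisfies $\mathbb E_ja\le\mathbb E_\ell a$: the indicators by exogeneity, and $1-x$ by optimality.

Let $V_i=a(Z_i')$, and let $V_0$ be an independent copy. With $0/0=0$, independence and exchangeability give

$$\mathbb Ey_a=\mathbb E_ja\cdot\mathbb E\frac1{\hat p_a}\le\mathbb E\frac{(m+1)V_0}{1+V_1+\dots+V_m}\le\mathbb E\frac{(m+1)V_0}{V_0+\dots+V_m}\le1.$$

The portfolio $q$ is determined by the past, so $\mathbb E\langle q,y\rangle\le1$. □

Call a round *blind* if $\mathcal S$ contains no optimal arm. Let $\tau$ be the supremum of the starting times of blind rounds, or 0 if there are none. Lemma 1 and (F3) give

$$\mathbb E\tau\le\sum_{t\ge1}\mathbb P(\sup L_1\ge b(t))\le\sum_{t\ge1}\frac1{t\log^2(et)}\le2.\tag{9}$$

Let $S_j$ be the last sample size at which the empirical mean of arm $j$ differs from $\mu_j$ by at least $\Delta/2$, or 0 if there is none. Set $S=\sum_jS_j$. By (F3), $\mathbb ES\le CK\Delta^{-2}$ and $\mathbb ES^2\le CK^2\Delta^{-4}$.

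**Lemma 2 (Leaders).** *At most $S+\tau$ rounds have a sub-optimal leader. Each sub-optimal arm is pulled at most $2S^2+8\tau$ times as a leader.*

*Proof.* Consider a non-blind round with a sub-optimal leader. The leader's empirical mean is at least that of an optimal arm in $\mathcal S$. One of these two arms, say $j$, therefore has at most $S_j$ samples. Both are pulled in the round, so there are at most $S$ such rounds. There are at most $\tau$ blind rounds.

A round starting at time $t$ pulls its leader $m\le t$ times. All leader pulls of blind rounds thus occur by time $2\tau$. If arm $k$ leads $n$ blind rounds, it uses $n$ distinct values of $m$, so $n^2/2\le2\tau$. In total it leads at most $S+n$ rounds, which take at most $(S+n)^2\le2S^2+8\tau$ pulls. □

**Lemma 3 (Challengers).** *Take $D,g,\eta,\kappa$ as in (b), and let $h=\log(1/\eta)$. There is a variable $M\ge0$ with $\mathbb EM\le h^2/(2\eta)$ such that, for every $n$, after $n$ duels of arm $k$,*

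$$L_k\ge\kappa n-\Xi,\qquad\Xi=2h\,(4^{D+1}+S+\tau+K/\eta)+M+C\eta^{-4}.$$

*Proof.* Write $g=\sum_ac_aa$ as a convex combination. Set $p_a=\mathbb E_1a$, which is the same for all optimal arms, and define the portfolio
$$q_a=\frac{c_a(p_a+2\eta)}{\mathbb E_1g+2\eta}.$$
For the $i$-th duel of arm $k$, with draw $Z_i$ and prices $\hat p_{a,i}$, let

$$\xi_i=\log\Big(\eta+(1-\eta)\sum_a\frac{q_a\,a(Z_i)}{\hat p_{a,i}+\eta}\Big)\in[-h,h].$$

This is at most the log-payoff of the portfolio that puts weight $\eta$ on cash and $1-\eta$ on $q$.

Let $n_0\le4^{D+1}$ be the total length of the stages before stage $D$. Apply (F2) with cash as the comparator in those stages, and with the portfolio just described afterwards. Stage $d$ has regret at most $C(4^{d+1})^{4/5}$, and it has begun by duel $n$ only if $4^{d+1}\le4n$. Hence

$$L_k\ge\sum_{n_0<i\le n}\xi_i-Cn^{4/5}\ge\sum_{n_0<i\le n}\xi_i-\eta n-C\eta^{-4}.\tag{10}$$

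Let $\bar\xi_i$ be the conditional mean of $\xi_i$ at the start of its round. Call the duel *regular* if the leader is optimal and $m\ge1/\eta$. By Lemma 2, at most $S+\tau+K/\eta$ duels of arm $k$ are irregular.

In a regular duel, $\hat p_a$ is conditionally independent of $Z_i$ and has mean at most $p_a+\eta$. The map $\hat p\mapsto\log\sum_aq_aa(Z_i)/(\hat p_a+\eta)$ is non-increasing. It is also convex, being a log-sum-exp of convex functions. Jensen's inequality gives

$$\bar\xi_i\ge\log(1-\eta)+\mathbb E_k\log\frac{g}{\mathbb E_1g+2\eta}\ge\kappa+2\eta.$$

Since $\kappa+2\eta\le h$, it follows that
$$\sum_{n_0<i\le n}\bar\xi_i\ge(\kappa+2\eta)n-2h\,(n_0+S+\tau+K/\eta).$$

Finally, set $M=\sup_n\sum_{n_0<i\le n}(\bar\xi_i-\xi_i-\eta)\ge0$, the sums running over duels that take place. By Hoeffding's lemma, the exponential of $2\eta/h^2$ times these sums is a supermartingale. So (F3) gives $\mathbb EM\le h^2/(2\eta)$. Substituting into (10) proves the lemma. □

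**Conclusion** If duel $n+1$ of arm $k$ takes place by time $T$, then $L_k<b(T)$ after duel $n$. Adding the initial pull and the leader pulls, we get almost surely, for all $T$,

$$N_k(T)\le2+\frac{b(T)+\Xi}\kappa+2S^2+8\tau.\tag{11}$$

Taking expectations and using (9) gives (8).

The objective in (3) is invariant under scaling. Every $g\in\mathcal G$ whose $f$ is constant on the cells of $\mathcal P_D$ has a positive multiple in the convex hull of $\mathcal A_D$. By Proposition 1, the supremum of $\kappa$ over $D$, $g$ and $\eta$ is therefore $\mathcal K_k^{\rm exo}$. With (a), this proves (c). □

**Remark 1.** With the assets $\mathcal A_0$, exogeneity is never used. Moreover, Lemmas 1–3 and (11) use only three properties of a round: the leader has the best empirical mean in $\mathcal S$, every arm of $\mathcal S$ is pulled, and challengers satisfy $L_k<b(t)$. They therefore hold for `MMED`$(\omega)$ with $D=0$. Only (9) needs a new proof.

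## D Proof of Theorem 2

Write $v=1-r$, so that $\mathbb E_kv(W)=1-\mu_k$ for every arm.

**Lower bound** We may assume $u^\star>0$. Apply Appendix B to the reward $r(W)$ with a constant covariate. It gives numbers $c>0$ and $f\ge0$ with two properties. First, $\mathcal K_k^{\rm med}=\mathbb E_k\log((f+v)/c)$. Second, the measure $\frac c{f+v}\rho_k$ has mass at most 1, and assigning reward 1 to its missing mass gives mean $\mu^\star$.

Since $\mathcal W$ is uncountable, some point $w_0$ is an atom of no $\rho_j$. Setting $\Gamma(\cdot|w_0)=\delta_1$ changes no arm. Put the missing mass at $w_0$, mix the result with weight $\eta$ on $\delta_{w_0}$, and use this law in place of $\rho_k$. Arm $k$ becomes the only optimal arm, at divergence $\mathcal K_k^{\rm med}-\log(1-\eta)$. Now (F1) and $\eta\to0$ prove (a).

**Accuracy of the regression** Consider the first $\lceil2^s/K\rceil$ observations of an arm $j$. Let $\mathcal E_{j,s}$ be the event that, for every cell $B\in\mathcal P_{D_s}$, their averages of $\mathbb 1_B(W)$ and of $(1-X)\mathbb 1_B(W)$ are within $2^{-s/4}$ of the expectations. Hoeffding's inequality gives

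$$\sum_s2^s\,\mathbb P(\mathcal E_{j,s}^c)<\infty.\tag{12}$$

Let $v_s=\mathbb E_{\rho_j}[v\mid\mathcal P_{D_s}]$, which tends to $v$ in $L^1(\rho_j)$. On $\mathcal E_{j,s}$, every cell satisfies $\rho_j(B)|\hat v(B)-v_s(B)|\le2\cdot2^{-s/4}$. There are at most $\log_2(s+1)$ cells. So on $\mathcal E_{j,s}$, for $s$ large enough:

1. $|\hat\rho_j(A)-\rho_j(A)|\le\theta_s$ for every union of cells $A$.
2. $1-\mu_j\le\hat u\le1-\mu_j+2\theta_s$.
3. For each fixed finite measure $\nu\ll\rho_j$, the integral $\int|\hat v-v|\,d\nu$ is bounded by a deterministic sequence tending to 0.

Property 3 follows from the case $\nu=\rho_j$ by truncating $d\nu/d\rho_j$, since $|\hat v-v|\le1$.

**Arm 1 is rarely dismissed** Fix a sub-optimal arm $j$. Let $\mathcal D_{j,s}$ be the event that the observation sequences of $j$ and 1 satisfy (6) and (7), with $k=1$, for some $n\le s^2$ and some grid value $\lambda$.

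By the Lebesgue decomposition, there is a set $\mathcal N$ with $\rho_j(\mathcal N)=0$ outside which $\rho_1\ll\rho_j$. Choose deterministic unions $A_s$ of cells of $\mathcal P_{D_s}$ such that $(\rho_1+\rho_j)(A_s\triangle\mathcal N)\to0$.

Condition on the sequence of arm $j$, and assume that $\mathcal E_{j,s}$ holds. Set $y(w)=\hat v(w)/\hat u$ and $y'=y\,\mathbb 1_{A_s^c}$. For large $s$, property 2 gives $y\le1/\Delta$. Property 3, applied to the restriction of $\rho_1$ to $\mathcal N^c$, gives

$$\mathbb E_1y'(W)\le\frac{u^\star+o(1)}{u^\star+\Delta_j}\le1-\frac\Delta2.$$

Put $\delta=\Delta^2/8$ and $\lambda'=(1-\delta)\lambda$. Then

$$\mathbb E_1[1-\lambda'+\lambda'y'(W)]\le e^{-\lambda\Delta/4}.\tag{13}$$

We also have, pointwise,

$$\frac{1-\lambda+\lambda y}{1-\lambda'+\lambda'y}\le1+\frac{\delta\lambda}\Delta,\qquad\frac{1-\lambda'+\lambda'y}{1-\lambda'+\lambda'y'}\le1+\frac\lambda{\delta\Delta}\mathbb 1_{A_s}.\tag{14}$$

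For the first bound, the ratio is at most 1 when $y\le1$, and its denominator is at least 1 otherwise. The second bound uses $1-\lambda'\ge\delta$.

By (6) and property 1, the fraction of the first $n$ covariates of arm 1 that lie in $A_s$ is at most $\omega(\rho_j(A_s)+2\theta_s)+\theta_s$. This tends to 0, so it is eventually below $\delta\Delta^2/8$. Then (7) and (14) imply

$$\sum_{i\le n}\log\big(1-\lambda'+\lambda'y'(W_{1,i})\big)+\frac{n\lambda\Delta}4\ge s\log2+5\log s.$$

By (13) and Markov's inequality, this has probability at most $2^{-s}s^{-5}$. A union bound over at most $s^3$ pairs $(n,\lambda)$, together with (12), gives
$$\sum_s2^s\,\mathbb P(\mathcal D_{j,s})<\infty.$$

**Proof of (b)** The most pulled arm is never dismissed. In a blind round at time $t$, therefore, either some optimal arm has log-wealth at least $b(t)$, or $\mathcal D_{j,s}$ holds for a sub-optimal $j$. Arguing as in (9),

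$$\mathbb E\tau\le2K+\sum_{j:\Delta_j>0}\sum_s2^{s+1}\,\mathbb P(\mathcal D_{j,s})<\infty.$$

By Remark 1, (11) holds with $D=0$ and integrable remainder terms. For $D=0$, the supremum of $\kappa$ is $\mathcal K_{\inf}(F_k,\mu^\star)>0$. This proves (b).

The same inequality has two further consequences. The variable $\sup_{T\ge3}N_k(T)/\log T$ is integrable. Almost surely, the most pulled arm is optimal for all large $t$.

**Proof of (c)** Fix $\lambda\in(0,1)$ and $\zeta>0$ such that
$$\kappa'=\mathbb E_k\log\Big(1-\lambda+\frac{\lambda v(W)}{u^\star+\zeta}\Big)>0.$$
Let $n_s=\lceil(1+\zeta)s\log2/\kappa'\rceil$, which is eventually at most $s^2$. Choose grid values $\lambda_s\to\lambda$. Fix an optimal arm $j$, condition on its sequence, and assume $\mathcal E_{j,s}$ with $s$ large.

By overlap and property 1, (6) can fail at $n=n_s$ only if $\hat\rho_{k,n_s}(A)>\rho_k(A)+\theta_s$ for some union of cells $A$. This has probability at most $(s+1)e^{-2n_s/\sqrt s}$.

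By property 2, the terms of (7) are at least $\log(1-\lambda_s+\lambda_s\hat v(W_{k,i})/(u^\star+\zeta))$. These variables are conditionally i.i.d. and uniformly bounded. By property 3 with $\nu=\rho_k$, their mean tends to $\kappa'$. So (7) fails at $(n_s,\lambda_s)$ with probability exponentially small in $s$.

These probabilities and those in (12) are summable. By the Borel–Cantelli lemma, almost surely, arm $k$ is dismissed in every late enough round in which $N_k(t)\ge n_s$. It has finitely many leader pulls by Lemma 2. Thus
$$\limsup_TN_k(T)/\log T\le(1+\zeta)/\kappa'\quad\text{almost surely}.$$
The integrable bound above and the reverse Fatou lemma give the same inequality in expectation.

Let $\zeta\to0$ and optimize over $\lambda$. By (3) with a constant covariate and reward $r(W)$, the rate $\kappa'$ approaches $\mathcal K_k^{\rm med}$. If $u^\star=0$, it tends to infinity by monotone convergence. With (a), this proves (c). □

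## E Proof of Theorem 3

All uncountable standard Borel spaces are isomorphic, so we take $\mathcal W=\{0,1\}^{\mathbb N}\cup\{*\}$. Let $\pi$ be the uniform measure on $\{0,1\}^{\mathbb N}$. Call a non-empty finite union of cylinders a *simple* set, and write $\pi_A=\pi(\cdot\mid A)$.

**The instances** Let $\Gamma(\cdot|*)=\delta_1$, and let $\Gamma(\cdot|w)$ be a fair coin for $w\ne*$. Take
$$\rho_1=(1-2\Delta)\pi+2\Delta\,\delta_*,\qquad\rho_2=\nu,$$
where $\nu$ is any law on $\{0,1\}^{\mathbb N}$. The means are $1/2+\Delta$ and $1/2$. Under arm 2, $X$ is a fair coin and $r(W)=1/2$, which gives the two divergences in the statement. If $\nu=\pi_A$ with $A$ simple, then $d\rho_2/d\rho_1$ is bounded.

Write $I=-\frac12\log(1-4\Delta^2)$, and let $n(\nu,T)=\mathbb E[N_2(T)]$ on this instance. Integrating out everything except the first $T$ covariates of arm 2 gives

$$n(\nu,T)=\int\psi_T\,d\nu^{\otimes T},\tag{15}$$

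for a measurable function $\psi_T$ with values in $[0,T]$ that does not depend on $\nu$.

**Singular instances** Suppose that $\nu$ is carried by a $\pi$-null set. Changing $\Gamma$ on that set to a Bernoulli law of mean $\mu'>1/2+\Delta$ affects only arm 2, and makes it optimal. By (F1), letting $\mu'\downarrow1/2+\Delta$,

$$\liminf_Tn(\nu,T)/\log T\ge1/I.\tag{16}$$

**A random singular law** Let $c=(1-\varepsilon)/I$. Suppose for contradiction that $\liminf_Tn(\pi_A,T)/\log T<c$ for every simple $A$. Start from $A_0=\{0,1\}^{\mathbb N}$, with $T_{-1}=d_{-1}=0$. Given $A_0,\dots,A_i$:

1. Let $T_i$ be the least integer $T\ge\max(T_{i-1},i+2)$ such that $n(\pi_{A_i},T)\le c\log T$.
2. Let $d_i>d_{i-1}$ be the least depth at which $A_i$ is a union of $M_i\ge2^iT_i^3$ cylinders of that depth.
3. Form $A_{i+1}$ by keeping one of the two halves of each of these cylinders, using independent fair coins.

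From step $i$ on, the masses of cylinders of depth at most $d_i$ no longer change. Their limits define a random law $\nu$ carried by $\bigcap_iA_i$. Since $\pi(A_i)=2^{-i}$, every realization of $\nu$ satisfies (16).

**The halving goes unnoticed** Let $\mathcal H_i=\sigma(A_0,\dots,A_i)$, and condition on it. Draw $A_{i+1}$, then $T$ independent points from $\pi_{A_{i+1}}$. The depth-$d_i$ cylinders containing these points are independent and uniform among the $M_i$ possibilities, whatever the coins. When these cylinders are distinct, the points are independent and uniform within them. Hence

$$\mathrm{TV}\big(\mathbb E[\pi_{A_{i+1}}^{\otimes T}\mid\mathcal H_i],\ \pi_{A_i}^{\otimes T}\big)\le\frac{T^2}{2M_i}.$$

Take $T=T_i$ and apply this bound at every step $l\ge i$. Since $M_l\ge2^lT_i^3$, the errors sum to at most $1/T_i$.

On the algebra generated by products of cylinders, $\mathbb E[\pi_{A_l}^{\otimes T_i}\mid\mathcal H_i]$ converges to $\mathbb E[\nu^{\otimes T_i}\mid\mathcal H_i]$ as $l\to\infty$. Total variation is determined by a generating algebra, so

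$$\mathrm{TV}\big(\mathbb E[\nu^{\otimes T_i}\mid\mathcal H_i],\ \pi_{A_i}^{\otimes T_i}\big)\le1/T_i.$$

By (15), $\mathbb E[n(\nu,T_i)\mid\mathcal H_i]\le c\log T_i+1$. Finally, $T_i\ge i+2$ is $\mathcal H_i$-measurable, so (16) and Fatou's lemma give

$$\frac1I\le\mathbb E\Big[\liminf_i\frac{n(\nu,T_i)}{\log T_i}\Big]\le\liminf_i\Big(c+\frac1{\log(i+2)}\Big)=\frac{1-\varepsilon}I.$$

This is a contradiction. Some simple set $A$ therefore satisfies $\liminf_Tn(\pi_A,T)/\log T\ge(1-\varepsilon)/I$, which proves the theorem. □
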